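\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[pdfencoding=auto]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\def\bP{\mathbb{P}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}

\begin{document}

\title{The Price of Non-Homogeneous Boundaries in\\ Approximate Rainbow Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rainbow differential privacy (DP), each dataset ranks the $q$ possible outputs, and the mechanism is prescribed at the boundary datasets, where the ranking changes. Gu et al.\ showed that if a valid boundary condition is homogeneous, then one of its $(\epsilon,\delta)$-DP extensions dominates all the others. We consider arbitrary boundary conditions that have an $(\epsilon,\delta)$-DP extension, and ask how much privacy a single extension must give up in order to dominate all of them. Let $0<\delta\le\min\{1,\epsilon\}$, and allow $\epsilon$ to increase to $C\epsilon=O(1)$. For $C\ge10$, we show that in the worst case it is necessary and sufficient to increase $\delta$ to
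\[
\Theta\Big(\delta\cdot\min\big\{q^{2/(C+1)},\,(\epsilon/\delta)^{2/(C+2)}\big\}\Big).
\]
The lower bound holds for every $C\ge1$, even if one only asks to approximate, within a constant factor at each dataset, the best probability of avoiding the worst output. Thus, for fixed $\epsilon$ and $C$ and sufficiently many outputs, $\delta$ must grow at least to order $\delta^{C/(C+2)}$, and no constant-factor relaxation of $(\epsilon,\delta)$ can replace homogeneity.
\end{abstract}

\section{Introduction}
Differential privacy (DP) protects the participants of a dataset by requiring that the distribution of a released answer changes little when the data of one participant is changed \cite{DMNS,DR}. Many mechanisms meet a given privacy requirement, and different users may disagree about which one is the most useful. It is therefore desirable to have one mechanism that is best for a whole class of utility functions. Such a mechanism exists for a single count query \cite{GRS}, but not for several of its natural generalizations \cite{BN}.

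A graph-theoretic approach to this question was introduced in \cite{DMS}. Datasets are the vertices of a graph, neighboring datasets are joined by edges, and the mechanism is fixed at the boundary, where the true answer changes. The task is to extend it to the remaining datasets. For binary queries, every boundary condition that has an $(\epsilon,\delta)$-DP extension has one that is best at all datasets simultaneously \cite{DMS,TESDM}.

For more than two outputs, \cite{Zhou} equipped each dataset with a ranking of the outputs, called a rainbow, and treated three outputs with $\delta=0$. Gu et al.\ \cite{Gu} generalized this in two directions, to any number of outputs and to $\delta>0$. Both works assume that the boundary condition is homogeneous, meaning that boundary datasets with equal rainbows have equal distributions. An example in \cite{Gu} shows that without this assumption there may be no best extension. However, that example is repaired by doubling $\epsilon$. It leaves open whether the theorem of \cite{Gu} holds for all extendable boundary conditions once $\epsilon$ and $\delta$ are multiplied by constants.

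Known results for $\delta=0$ make this plausible. An $\epsilon$-DP mechanism on a subset of a metric space always has a $2\epsilon$-DP extension \cite{BCSZ}, and the best of a geometric number of runs of an $\epsilon$-DP mechanism is $3\epsilon$-DP \cite{LT}; see also \cite{PS,CLNSS}. For $\delta>0$, however, the guarantees of \cite{LT,CLNSS} deteriorate with the number of runs. In the rainbow setting, the number of runs needed grows exponentially with the distance to the boundary, so these guarantees do not give a bound that is uniform over graphs.

\subsection{Main Contributions}
We show that constant factors do not suffice, and we determine what does. Let $q$ be the number of outputs, let $0<\delta\le\min\{1,\epsilon\}$, let $C\ge1$ with $C\epsilon=O(1)$, and put
\begin{align}\label{eq:Lambda}
\Lambda=\min\big\{q^{2/(C+1)},\,(\epsilon/\delta)^{2/(C+2)}\big\}.
\end{align}
First, we construct a boundary condition that has $(\epsilon,\delta)$-DP extensions, but for which a $(C\epsilon,\hat\delta)$-DP extension can dominate them all only if $\hat\delta=\Omega(\Lambda\delta)$. With a smaller $\hat\delta$, it loses a factor $\Omega(\Lambda\delta/\hat\delta)$, at some dataset, in the probability of avoiding the worst output (Theorem~\ref{thm:lower}). In particular, at the original privacy level every extension loses a factor $\Omega(\min\{q,(\epsilon/\delta)^{2/3}\})$ somewhere.

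Second, for $C\ge10$, we construct a $(C\epsilon,O(\Lambda\delta))$-DP extension that dominates all $(\epsilon,\delta)$-DP extensions, on every finite graph and for every boundary condition that has such an extension (Theorem~\ref{thm:upper}). Hence both exponents in \eqref{eq:Lambda} are exact in this range. The formula shows that the two generalizations made in \cite{Gu} interact. Dropping homogeneity costs only constant factors if $q$ is bounded or if $\delta=0$, but it has a polynomial cost when many outputs are combined with $\delta>0$. To our knowledge, neither bound was previously known.

\subsection{Organization of the Paper}
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:main} states the main theorem. Section~\ref{sec:lower} gives the example that proves the lower bound, and Section~\ref{sec:upper} gives the mechanism that attains it. Section~\ref{sec:discussion} discusses stronger forms of the example, related techniques, and what remains open.

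\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $[0:n]=\{0,\dots,n\}$ and $s_+=\max\{s,0\}$, and we use natural logarithms. Products, minima, maxima and inequalities of vectors are taken coordinatewise. For a vector $p$ we put $p(\cS)=\sum_{k\in\cS}p_k$, and if $p$ is indexed by $[q]$, its \emph{tails} are $\bar p_k=\sum_{j>k}p_j$.

We fix an arbitrary constant $\epsilon_0\ge1$ and assume throughout that
\begin{align}\label{eq:range}
q\ge2,\qquad C\ge1,\qquad 0<C\epsilon\le\epsilon_0,\qquad 0<\delta\le\min\{1,\epsilon\}.
\end{align}
The constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\epsilon_0$.

\section{Rainbow Differential Privacy}\label{sec:setting}
We use the model of \cite{Zhou,Gu}. Let $\cV$ be a set of $q$ outputs, also called colors.

\begin{definition}
A \emph{rainbow} is a total ordering $c\in\Sym(\cV)$, listed from the most to the least preferred color. A \emph{rainbow graph} $(\cD,\sim,f)$ is a finite graph $(\cD,\sim)$ of datasets with a function $f:\cD\to\Sym(\cV)$. A dataset is a \emph{boundary dataset} if it has a neighbor with a different rainbow.
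\end{definition}

We identify a mechanism $\cM$ with its family of output distributions $\cM(d)$, $d\in\cD$. It is convenient to define closeness for vectors that need not sum to one.

\begin{definition}
Non-negative vectors $u,u'$ are \emph{$(\lambda,\eta)$-close}, written $u\approx_{\lambda,\eta}u'$, if $u(\cS)\le e^\lambda u'(\cS)+\eta$ and $u'(\cS)\le e^\lambda u(\cS)+\eta$ for all $\cS$. We write $\approx_\lambda$ for $\approx_{\lambda,0}$. A mechanism $\cM$ is \emph{$(\lambda,\eta)$-DP} if $\cM(d)\approx_{\lambda,\eta}\cM(d')$ whenever $d\sim d'$.
\end{definition}

By induction along a path, a $(\lambda,\eta)$-DP mechanism with $\lambda>0$ satisfies the group privacy bound
\begin{align}\label{eq:group}
\cM(d)(\cS)\le e^{j\lambda}\cM(d')(\cS)+\eta\,\frac{e^{j\lambda}-1}{e^\lambda-1},\qquad j=\dist(d,d').
\end{align}
We use the following rules repeatedly.

\begin{lemma}\label{lem:rules}
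Let $u\approx_{\lambda,\eta}u'$.
\begin{enumerate}
\item If $v\approx_{\lambda,\zeta}v'$, then $u+v\approx_{\lambda,\eta+\zeta}u'+v'$. The same holds for the minimum and the maximum in place of the sum.
\item If $g\approx_{\nu}g'$ have entries in $[0,B]$, then $gu\approx_{\lambda+\nu,B\eta}g'u'$.
\item If $v\ge0$ and $\|v-u\|_1\le\zeta$, then $v\approx_{\lambda,\eta+e^\lambda\zeta}u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $u(\cS)\le e^\lambda u'(\cS)+\eta$ holds for all $\cS$ if and only if $u\le e^\lambda u'+\xi$ for some $\xi\ge0$ with $\|\xi\|_1\le\eta$. In this form, each claim can be checked one coordinate at a time.
\end{proof}

\begin{definition}
For distributions $p,p'$ with coordinates listed in the order of a rainbow, $p$ \emph{dominates} $p'$ if $\bar p_k\le\bar p'_k$ for all $k$. A mechanism $\cM$ dominates $\cN$ if, for every $d$, the distribution $\cM(d)$ dominates $\cN(d)$ in the order $f(d)$.
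\end{definition}

\begin{definition}
A \emph{boundary condition} assigns a distribution $m^b$ on $\cV$ to every boundary dataset $b$. It is \emph{homogeneous} if $m^b$ depends only on $f(b)$. A \emph{$(\lambda,\eta)$-extension} is a $(\lambda,\eta)$-DP mechanism $\cM$ with $\cM(b)=m^b$ for all boundary datasets $b$. The boundary condition is \emph{extendable} if it has an $(\epsilon,\delta)$-extension.
\end{definition}

\section{Dominant Mechanisms for Arbitrary Boundary Conditions}\label{sec:main}
Given an extendable boundary condition, we call a mechanism \emph{dominant} if it dominates every $(\epsilon,\delta)$-extension. Such a mechanism is at least as good as each of these extensions for every utility function that is monotone under dominance. By \cite[Theorem~2]{Gu}, a homogeneous extendable boundary condition has a dominant $(\epsilon,\delta)$-extension.\footnote{For $\delta>0$, the update of prefix sums in \cite[Theorem~4]{Gu} should read $s\mapsto\min\{1,e^\epsilon s+\delta,1-e^{-\epsilon}(1-s-\delta)\}$, as in the binary case \cite{TESDM}. For $e^\epsilon=2$ and $\delta=0.1$, the printed update sends $(0.5,0.5)$ to $(0.85,0.15)$, and these two distributions are not $(\epsilon,\delta)$-close. The existence statement is unaffected, and our proofs do not use it.} The known counterexample for other boundary conditions is a mild one.

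\begin{example}
In \cite[Example~1]{Gu}, we have $e^\epsilon=2$ and $\delta=0$, and there are two interior datasets, which are adjacent. The best distributions allowed by their respective boundary neighbors are $(0.4,0.2,0.4)$ and $(0.7,0.05,0.25)$. These are not $(\epsilon,0)$-close, but they are $(2\epsilon,0)$-close, so they define a dominant $(2\epsilon,0)$-extension.
\end{example}

This suggests measuring the failure of the theorem by the privacy that is needed to restore it.

\begin{definition}
Let $\delta^*=\delta^*(q,\epsilon,\delta,C)$ be the infimum of all $\hat\delta\ge0$ such that every extendable boundary condition, on every rainbow graph with $q$ colors, has a dominant $(C\epsilon,\hat\delta)$-extension.
\end{definition}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, and let $\Lambda$ be as in \eqref{eq:Lambda}. Then $\delta^*=\Omega(\Lambda\delta)$. If moreover $C\ge10$, then
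\begin{align}
\delta^*=\Theta\Big(\delta\cdot\min\big\{q^{2/(C+1)},\,(\epsilon/\delta)^{2/(C+2)}\big\}\Big).
\end{align}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:upper}. We note two consequences in the range $10\le C\le\epsilon_0/\epsilon$. If $q\ge\epsilon/\delta$, then $\delta^*=\Theta(\epsilon^{2/(C+2)}\delta^{C/(C+2)})$. Also, $\delta^*/\delta$ stays bounded if and only if $C$ is at least of order $\log\min\{q,\epsilon/\delta\}$.

\section{A Lower Bound from Two-Literal Clauses}\label{sec:lower}
In this section we prove the following stronger form of the lower bound.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. There exist a rainbow graph with $q$ colors, an extendable boundary condition, a non-empty set $\cZ$ of datasets with a common least preferred color $\bot$, and a number $p>0$ such that:
\begin{enumerate}
\item for each $z\in\cZ$, some $(\epsilon,\delta)$-extension $\cN$ satisfies $\bP[\cN(z)\ne\bot]\ge p$;
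\item for each $\hat\delta\ge0$, every $(C\epsilon,\hat\delta)$-extension $\cM$ satisfies
\begin{align}
\frac1{|\cZ|}\sum_{z\in\cZ}\bP[\cM(z)\ne\bot]=O\bigg(\frac{\hat\delta}{\Lambda\delta}\,p\bigg).
\end{align}
\end{enumerate}
\end{theorem}

The datasets in $\cZ$ will be truth assignments, and the colors will be clauses. The boundary condition essentially forces a mechanism to output either a satisfied clause or $\bot$. Privacy prevents it from finding a satisfied clause often for all assignments. For one given assignment, however, it can favor the clauses with two true literals, since few of these are falsified by nearby assignments.

\subsection{The Construction}
Let $L=\lceil1/(C\epsilon)\rceil$, so that $1\le C\epsilon L\le1+\epsilon_0$. Let $t$ be the largest integer with $K:=e^{\epsilon t}\le\sqrt\Lambda/25$. Then $K^2=\Omega(\Lambda)$. We assume for now that $t\ge L$, and treat the other case in the proof of Theorem~\ref{thm:lower}. Put
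\begin{align}
\Delta=\lceil C^2K\rceil,\qquad \mu=\frac{\delta Le^{-\epsilon L}}{32C^2}.
\end{align}
Let $H$ be the disjoint union of $\lceil K^C/\Delta\rceil$ complete bipartite graphs with $\Delta$ vertices on each side. Denote its vertex set by $[n]$ and its number of edges by $h=n\Delta/2$. We have $\Delta\le2C^2K$ and $K^C\le n\le6C^2K^C$, so $4h\le24C^4K^{C+1}$. By \eqref{eq:Lambda}, $K^{C+1}\le25^{-C-1}q$ and $K^{C+2}\le25^{-C-2}\epsilon/\delta$. Since $C^4\le25^C$ and $\mu\le\delta/\epsilon$, we obtain
\begin{align}\label{eq:sizes}
4h<q,\qquad 4h\mu K\le\tfrac12.
\end{align}

\emph{Colors.} A \emph{literal} is a pair $(i,s)\in[n]\times\{0,L\}$. A \emph{clause} is a pair of literals $x=\{(i,s_i),(j,s_j)\}$ such that $ij$ is an edge of $H$. The colors are the $4h$ clauses, a color $\bot$, and $q-4h-1$ spare colors. Fix a rainbow $c$ in which $\bot$ is last.

\emph{Datasets.} Start with the grid $[0:L]^n$, in which points at $\ell_1$-distance one are neighbors. Let $\cZ=\{0,L\}^n$ be its set of corners. To each corner $z$ attach a path
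\[
z=(z,t)\sim(z,t-1)\sim\dots\sim(z,0)\sim z^\dagger .
\]
The datasets $z^\dagger$ have the reverse of $c$ as their rainbow, and all other datasets have rainbow $c$. The boundary datasets are therefore the $(z,0)$ and the $z^\dagger$.

\emph{Boundary condition.} The literal $(i,s)$ is \emph{true} at a corner $z$ if $z_i=s$. A clause is \emph{satisfied} by $z$ if it has a true literal, and is \emph{falsified} otherwise. At both $(z,0)$ and $z^\dagger$ we prescribe the distribution $m^z$ that gives probability $\mu$ to each of the $3h$ clauses satisfied by $z$, and the remaining probability to $\bot$.

Finally, put
\begin{align}\label{eq:p}
p=h\mu K\ge\frac{e^{-\epsilon L}}{64}\,nLK^2\delta=\Omega(nL\Lambda\delta).
\end{align}

\subsection{Analysis}

\begin{lemma}\label{lem:local}
For every corner $z^*$ there is an $(\epsilon,\delta)$-extension $\cN$ with $\bP[\cN(z^*)\ne\bot]\ge p$.
\end{lemma}
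\begin{proof}
For each dataset $d$ with rainbow $c$ we define two vectors $u_d$ and $v_d$ indexed by the clauses.

\textbf{Step 1.} The first vector decays away from the boundary. For a grid point $d$ and a clause $x$, let $g_x(d)=\max_{(i,s)\in x}(1-|d_i-s|/L)$. At a corner, this is the indicator that $x$ is satisfied. Put
\[
u_d(x)=\frac\mu K\,g_x(d)\quad\text{on the grid},\qquad u_{(z,s)}(x)=\mu e^{-\epsilon s}g_x(z)\quad\text{on the paths}.
\]
The two definitions agree at the corners. Across a path edge, $u_d\approx_\epsilon u_{d'}$. A grid edge changes one variable, which occurs in $4\Delta$ clauses, so
\[
\|u_d-u_{d'}\|_1\le\frac{4\Delta\mu}{KL}\le\frac{8C^2\mu}{L}\le\frac\delta4 .
\]

\textbf{Step 2.} The second vector decays away from $z^*$. Let $X^*$ be the set of the $h$ clauses whose two literals are both true at $z^*$. Put $v_d(x)=0$ for $x\notin X^*$, and
\[
v_d(x)=\mu Ke^{-\epsilon\dist(d,z^*)}\chi_d(x)\quad\text{for }x\in X^*.
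\]
Here $\chi_d(x)=\min\{1,s/L\}$ if $d=(z,s)$ and $z$ falsifies $x$, and $\chi_d(x)=1$ otherwise. Since $t\ge L$, we have $\chi=1$ on the whole grid.

Across an edge on which $\chi$ does not change, $v_d\approx_\epsilon v_{d'}$. Any other edge joins $(z,s)$ and $(z,s+1)$ for some $s<L$. Suppose that $z$ differs from $z^*$ in $r$ coordinates. Then $\dist((z,s),z^*)=rL+t-s$, so the factor in front of $\chi$ is at most $\mu e^{\epsilon L(1-r)}$ at both ends of the edge. A clause of $X^*$ is falsified by $z$ only if both of its variables are among these $r$ coordinates. Thus $\chi$ changes on at most $r^2/2$ clauses, by $1/L$ on each. The two vectors are therefore $(\epsilon,\zeta)$-close with
\[
\zeta=\frac{r^2}{2L}\,\mu e^{\epsilon L(1-r)}=\frac{\delta r^2e^{-\epsilon Lr}}{64C^2}\le\frac\delta{64}\Big(\frac rC\Big)^2e^{-r/C}\le\frac\delta4 .
\]

\textbf{Step 3.} Let $\cN(d)$ equal $\max\{u_d,v_d\}$ on the clauses, and put the remaining probability on $\bot$. Each clause has probability at most $\mu K$, so by \eqref{eq:sizes} the total probability $s_d$ of the clauses is at most $1/2$. For $d\sim d'$, Lemma~\ref{lem:rules} shows that the clause parts are $(\epsilon,\delta/2)$-close. Consequently,
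\[
1-s_d\le1-e^{-\epsilon}s_{d'}+\delta/2\le e^\epsilon(1-s_{d'})+\delta/2,
\]
where the last step uses $s_{d'}\le1/2\le e^\epsilon/(e^\epsilon+1)$. Hence $\cN(d)\approx_{\epsilon,\delta}\cN(d')$.

At $(z,0)$, a satisfied clause has $u=\mu\ge v$, and a falsified clause has $u=v=0$. So $\cN((z,0))=m^z$, and setting $\cN(z^\dagger)=m^z$ gives an $(\epsilon,\delta)$-extension. At $z^*$, the clauses of $X^*$ have total probability $h\mu K=p$.
\end{proof}

\begin{lemma}\label{lem:global}
For every $(C\epsilon,\hat\delta)$-extension $\cM$, the average of $\bP[\cM(z)\ne\bot]$ over $z\in\cZ$ is $O(nL\hat\delta)$.
\end{lemma}
\begin{proof}
Since $1/(e^{C\epsilon}-1)\le L$, the bound \eqref{eq:group} gives
\begin{align}\label{eq:group2}
\cM(d)(\cS)\le e^{C\epsilon\dist(d,d')}\big(\cM(d')(\cS)+L\hat\delta\big).
\end{align}
Run $\cM$ at a uniformly random corner $z$. For $j\in\{1,2\}$, let $p_j$ be the probability that the output is a clause with exactly $j$ literals true at $z$. Let $p_0$ be the probability that it is a falsified clause or a spare color. The latter colors have probability zero at $(z,0)$, so \eqref{eq:group2} gives
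\[
p_0\le K^CL\hat\delta\le nL\hat\delta .
\]

For a corner $z$ and $i\in[n]$, let $z^i$ be the corner obtained by flipping coordinate $i$. It is at distance $L$ from $z$. Fix $j\in\{1,2\}$, and let $\cS$ be the set of clauses that have exactly $j$ true literals at $z$, including one on variable $i$. These are exactly the clauses that have $j-1$ true literals at $z^i$ and a false literal on variable $i$ there. Apply \eqref{eq:group2} to $z$, $z^i$ and $\cS$, average over $z$, and sum over $i$. On the left, a clause with $j$ true literals is counted $j$ times. On the right, $z^i$ is again uniform, and a clause with $j-1$ true literals is counted $3-j$ times. Therefore
\[
j\,p_j\le e^{C\epsilon L}\big((3-j)p_{j-1}+nL\hat\delta\big),\qquad j=1,2.
\]
As $e^{C\epsilon L}=O(1)$, it follows that $p_0+p_1+p_2=O(nL\hat\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $t\ge L$, combine Lemmas~\ref{lem:local} and~\ref{lem:global} with \eqref{eq:p}. If $t<L$, then $\sqrt\Lambda<25e^{\epsilon L}=O(1)$. In this case take a path $z\sim b\sim b'$ in which only $b'$ has a different rainbow. Let $\bot$ be the least preferred color of $z$, and prescribe the point mass at $\bot$ at $b$ and $b'$. The claim holds with $\cZ=\{z\}$ and $p=\delta$, because an $(\epsilon,\delta)$-extension can avoid $\bot$ at $z$ with probability $\delta$, while a $(C\epsilon,\hat\delta)$-extension does so with probability at most $\hat\delta$.
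\end{proof}

\section{Designing a Dominant Mechanism}\label{sec:upper}
We now show that the example of Section~\ref{sec:lower} is the worst possible one up to constant factors, provided that $C\ge10$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range} and $C\ge10$. Every extendable boundary condition on a rainbow graph with $q$ colors has a dominant $(C\epsilon,O(\Lambda\delta))$-extension.
\end{theorem}

We first outline the construction. At distance $t$ from the boundary, write $K=e^{\epsilon t}$. Any extension can be made dominant by amplifying it by a factor of about $K^2$, which turns $\delta$ into $K^2\delta$. We stop increasing this factor when $K^2$ is about $\Lambda$. From then on we amplify a vector $V$ that has no additive privacy error, but does not agree with the boundary condition. To bring in $V$, we create probability mass starting from zero at the full rate $C\epsilon$. By the time $K^2=\Lambda$, we can create mass of order $\Lambda^{1+C/2}\delta/\epsilon$. One choice of $V$ needs mass $1$, and another needs mass $q\sqrt\Lambda\,\delta/\epsilon$. These two requirements give the two terms in \eqref{eq:Lambda}.

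\subsection{Parameters}
An edge between different rainbows joins two boundary datasets, whose prescribed distributions are $(\epsilon,\delta)$-close by extendability. We may therefore delete these edges and treat each remaining connected component separately, keeping its original boundary datasets. On a component without boundary datasets, we always output the most preferred color. So fix a component with a boundary dataset, and name the colors $1,\dots,q$ in its order of preference.

Fix one $(\epsilon,\delta)$-extension $\cM$, and define the constants
\begin{gather*}
\rho=\frac{\delta}{e^\epsilon-1},\qquad J=1+2\rho,\qquad \kappa=4e^\epsilon,\qquad \theta=\tfrac14e^{-6(1+\epsilon_0)},\qquad \ell=\lceil1/\epsilon\rceil,\\
t_1=2\ell+\Big\lceil\frac{\log\Lambda}{2\epsilon}\Big\rceil,\qquad t_2=t_1+\ell,\qquad K_*=e^{\epsilon t_2},\qquad \eta=K_*^2\delta .
\end{gather*}
Then $\rho\le\delta/\epsilon\le1$ and $\max\{\kappa,\Lambda\}\le K_*^2=O(\Lambda)$. Our goal is a dominant $(C\epsilon,O(\eta))$-extension.

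The remaining quantities depend on a dataset $d$, which we omit from the notation. A prime denotes the same quantity at a neighbor $d'$. Let $t$ be the distance from $d$ to the nearest boundary dataset, so that $|t-t'|\le1$. Put $K=e^{\epsilon t}$, $M=\cM(d)$, and
\begin{align}
\hat a=\min\{K^4,\kappa K^2\},\qquad a=\min\{\hat a,\,3\kappa K_*^2/\theta\},\qquad \beta=\theta\max\{1,K^2/K_*^2\}.
\end{align}
We have $1\le a=O(K_*^2)$. For $t\le t_2$ we have $a=\hat a$ and $\beta=\theta$. On an edge, let $\alpha=|\log(a/a')|$ and $\gamma=|\log(\beta/\beta')|$. Then
\begin{align}\label{eq:rates}
\alpha+\gamma\le4\epsilon .
\end{align}
Indeed, if $t,t'\le t_2$, then $\alpha\le4\epsilon$ and $\gamma=0$. Otherwise $t,t'\ge t_2$, so $\hat a=\kappa K^2$ at both ends and $\alpha,\gamma\le2\epsilon$.

The letter $N$ always stands for $\cN(d)$, where $\cN$ is an arbitrary $(\epsilon,\delta)$-extension. We call a distribution \emph{good} at $d$ if it dominates every such $N$. Mixtures of good distributions are good.

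\subsection{Near the Boundary}
For $k\in[0:q]$ let $S_k=\rho+1-\bar M_k$ and $T_k=\rho+\bar M_k$, so that $S_k+T_k=J$. As in \cite[Section~5.2]{Gu}, the shift by $\rho$ removes the additive term from the privacy constraint, because $s\le e^\epsilon s'+\delta$ is equivalent to $s+\rho\le e^\epsilon(s'+\rho)$. In particular, $S\approx_\epsilon S'$ and $T\approx_\epsilon T'$.

\begin{lemma}\label{lem:odds}
For every $N$ and every $k\in[q]$, we have $\rho+\bar N_k\ge JT_k/(\hat aS_k+T_k)$.
\end{lemma}
\begin{proof}
Follow $\cM$ along a shortest path from $d$ to the boundary, where it agrees with $\cN$, and then follow $\cN$ back to $d$. At each point, add $\rho$ to the probability of $[k]$ and divide by $J$. This gives $s_0,\dots,s_{2t}\in(0,1)$ with $s_0=S_k/J$, $1-s_{2t}=(\rho+\bar N_k)/J$, and
\[
s_{i+1}\le e^\epsilon s_i,\qquad 1-s_i\le e^\epsilon(1-s_{i+1}).
\]
It suffices to show that the odds $s/(1-s)$ grow by a factor of at most $\hat a$ from $s_0$ to $s_{2t}$. They grow by at most $e^{2\epsilon}$ per step, which gives the bound $K^4$.

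For the other bound, replace the sequence by its running maxima. This preserves $s_0$ and the two inequalities, and does not decrease $s_{2t}$. The function $\psi(s)=\min\{1,2s\}/\min\{1,2(1-s)\}$ is within a factor $2$ of the odds. It grows by at most $e^\epsilon$ per step, except in at most one step that crosses $1/2$, where it grows by at most $e^{2\epsilon}$. So the odds grow by at most $4e^{(2t+1)\epsilon}=\kappa K^2$.
\end{proof}

We also need to undo the shift. Call a sequence $\sigma=(\sigma_0,\dots,\sigma_q)$ \emph{admissible} if it is non-negative and non-increasing, with $\sigma_0=1+\rho$ and $\sigma_q\le\rho$. Its \emph{increments} are the numbers $\sigma_{k-1}-\sigma_k$, $k\in[q]$. Let $\Pi(\sigma)$ be the distribution with tails $(\sigma_k-\rho)_+$. Each of its coordinates is at most the corresponding increment. It is good if $\sigma_k\le\rho+\bar N_k$ for all $k$ and $N$.

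\begin{lemma}\label{lem:clip}
If $\sigma\approx_\lambda\sigma'$ are admissible and their increments are $(\lambda,\zeta)$-close, then $\Pi(\sigma)$ and $\Pi(\sigma')$ are $(\lambda,\zeta+2(e^\lambda-1)\rho)$-close.
\end{lemma}
\begin{proof}
Let $j$ be the first index with $\sigma'_j\le\rho$. For $k<j$, the coordinate $\Pi(\sigma')_k$ equals the increment of $\sigma'$, so these coordinates contribute an error of at most $\zeta$. Next,
\[
\Pi(\sigma)_j\le(\sigma_{j-1}-\rho)_+\le e^\lambda\sigma'_{j-1}-\rho=e^\lambda\Pi(\sigma')_j+(e^\lambda-1)\rho .
\]
The coordinates of $\Pi(\sigma)$ after $j$ sum to $(\sigma_j-\rho)_+\le(e^\lambda-1)\rho$. The other direction is symmetric.
\end{proof}

Put $D_k=aS_k+T_k$ for $k\in[0:q]$, so that $J\le D_k\le aJ$, and define
\begin{align}
\tau_0=1+\rho,\qquad \tau_k=JT_k/D_k\quad(k\in[q]),\qquad P=\Pi(\tau).
\end{align}
For $\rho=0$, this would be the distribution of the best of a geometric number of samples from $M$, with mean $a$, as in \cite{LT}. The increments of $\tau$ are
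\begin{align}\label{eq:x}
x_k=\frac{aJ^2}{D_{k-1}D_k}\,M_k+\mathbf 1_{\{k=1\}}\frac{(1+\rho)(a-1)\rho}{D_0}\ \ge\ \frac{M_k}{a}.
\end{align}
Since also $0<\tau_q\le\rho$, the sequence $\tau$ is positive and admissible.

\begin{lemma}\label{lem:P}
We have $P=M$ when $t=0$, and $P$ is good when $a=\hat a$. On every edge,
\[
\tau\approx_{\alpha+2\epsilon}\tau',\qquad x\approx_{\alpha+3\epsilon,O(\eta)}x',\qquad P\approx_{7\epsilon,O(\eta)}P'.
\]
\end{lemma}
\begin{proof}
If $t=0$, then $a=1$ and $\tau=T$. Goodness follows from Lemma~\ref{lem:odds}. The bound for $\tau$ follows from $\tau_k=J/(1+aS_k/T_k)$.

The coefficient of $M_k$ in \eqref{eq:x} is at most $a$. Replacing $S,T$ by $S',T'$ changes its logarithm by at most $2\epsilon$. The derivative of its logarithm with respect to $\log a$ is $1-aS_{k-1}/D_{k-1}-aS_k/D_k\in[-1,1]$, so replacing $a$ by $a'$ changes the logarithm by at most $\alpha$. The second term of \eqref{eq:x} depends only on $a$, with derivative $(1+\rho)\rho J/D_0^2\le\rho$, so it changes by at most $\rho|a-a'|=O(\eta)$. Lemma~\ref{lem:rules} now gives the bound for $x$. The bound for $P$ follows from Lemma~\ref{lem:clip} and \eqref{eq:rates}, as $(e^{7\epsilon}-1)\rho=O(\delta)$.
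\end{proof}

\subsection{Far from the Boundary}
We define a vector $V$ and a fixed distribution $\pi$ according to the term that attains the minimum in \eqref{eq:Lambda}.
\begin{itemize}
\item \emph{Case 1:} $\Lambda=(\epsilon/\delta)^{2/(C+2)}$. Put $V=\pi=(1,0,\dots,0)$.
\item \emph{Case 2:} otherwise $\Lambda=q^{2/(C+1)}$. Let $\pi$ be uniform, and put $V_k=\min_be^{\epsilon\dist(d,b)}(m^b_k+\rho)$, where $b$ ranges over the boundary datasets of the component. This is the envelope used in \cite{BCSZ}, shifted by $\rho$.
\end{itemize}
Let $A_k=V_1+\dots+V_k$ and $A_0=0$. In both cases $V\approx_\epsilon V'$, and
\begin{align}\label{eq:A}
A_k\ge1-\bar N_k\qquad\text{for all }k\text{ and }N.
\end{align}
In Case 2 this holds because $V\ge N$ by \eqref{eq:group}. Define
\begin{align}\label{eq:y}
u_k=\frac{1+A_k}{1+(1+\beta)A_k},\qquad
y_k=u_{k-1}-u_k=\frac{\beta V_k}{(1+(1+\beta)A_{k-1})(1+(1+\beta)A_k)}.
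\end{align}
The sequence $u$ is non-increasing, with $u_0=1$ and $u_q\ge1/(1+\beta)$. Hence $\tau u$ is admissible, and we put
\begin{align}
F=\Pi(\tau u).
\end{align}

\begin{lemma}\label{lem:F}
The distribution $F$ is good at every dataset. On every edge, $(\tau_ky_k)_k\approx_{9\epsilon}(\tau'_ky'_k)_k$ and $F\approx_{9\epsilon,O(\eta)}F'$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} We prove goodness. If $a=\hat a$, it follows from $\tau u\le\tau$ and Lemma~\ref{lem:odds}. Otherwise $a=3\kappa K_*^2/\theta$, and so
\[
\beta\ge\theta K^2/K_*^2=3\kappa K^2/a\ge3\hat a/a\ge3 .
\]
If $A_k\ge1/2$, then $u_k\le3/(3+\beta)\le a/\hat a$, and Lemma~\ref{lem:odds} gives
\[
\tau_ku_k\le\frac a{\hat a}\cdot\frac{JT_k}{aS_k+T_k}\le\frac{JT_k}{\hat aS_k+T_k}\le\rho+\bar N_k .
\]
If $A_k<1/2$, then $u_k\le(1+A_k)/(1+4A_k)\le1-A_k$, and \eqref{eq:A} gives $\tau_ku_k\le(1+\rho)(1-A_k)\le\rho+\bar N_k$.

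\textbf{Step 2.} We prove closeness. From $1/u_k=1+\beta A_k/(1+A_k)$ we get $u\approx_{\gamma+\epsilon}u'$. Replacing $V$ by $V'$ in \eqref{eq:y} changes $y_k$ by a factor of at most $e^{3\epsilon}$. When $y_k>0$, the derivative of $\log y_k$ with respect to $\log\beta$ lies in $[-1,1]$. So $y\approx_{\gamma+3\epsilon}y'$. The increments of $\tau u$ are
\begin{align}\label{eq:incr}
x_ku_{k-1}+\tau_ky_k .
\end{align}
By Lemma~\ref{lem:P} and \eqref{eq:rates}, the first terms at $d$ and $d'$ are $(8\epsilon,O(\eta))$-close, the second terms are $(9\epsilon,0)$-close, and $\tau u\approx_{7\epsilon}\tau'u'$. Lemma~\ref{lem:clip} completes the proof.
\end{proof}

\subsection{Joining the Two Mechanisms}
The mechanism $F$ need not satisfy the boundary condition, and $P$ need not be good far from the boundary. We connect them through a third mechanism $Q$, defined for $t\le t_2$. It moves probability from $P$ to better colors as $F$ does, but the amount moved to color $k$ is capped by $w_k$, where
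\begin{align}
w=2\theta K^2M+\phi\,\pi,\qquad \phi=\eta\sum_{j=0}^{t-\ell-1}e^{C\epsilon j}.
\end{align}
Here $\phi=0$ for $t\le\ell$. For $t\ge\ell$, increasing $t$ by one replaces $\phi$ by $e^{C\epsilon}\phi+\eta$, which is the growth of a small probability along a line graph \cite{DMS}. Therefore
\begin{align}\label{eq:w}
w\approx_{C\epsilon,2\eta}w'\quad\text{if }t,t'\le t_2,\qquad\qquad w\approx_{3\epsilon,\eta}w'\quad\text{if }t,t'\le\ell .
\end{align}
Let $r_k=\min\{y_k,w_k/\tau_k\}$ and $R_k=r_1+\dots+r_k$, with $R_0=0$. As $\beta=\theta$ in this range, $R_q\le1-u_q\le\theta$. Let $Q$ be the distribution with tails $\bar P_k(1-R_k)$, that is,
\begin{align}\label{eq:Q}
Q_k=P_k(1-R_{k-1})+\bar P_kr_k .
\end{align}
It dominates $P$, so it is good. The next lemma shows that $Q$ has the same multiplicative privacy parameter as the cap. This is what makes the exponents in Theorem~\ref{thm:upper} exact.

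\begin{lemma}\label{lem:Q}
Consider an edge with $t,t'\le t_2$. If $w\approx_{\lambda,2\eta}w'$ and $9\epsilon\le\lambda\le\epsilon_0$, then $Q\approx_{\lambda,O(\eta)}Q'$.
\end{lemma}
\begin{proof}
Since $\tau_kr_k=\min\{\tau_ky_k,w_k\}$, Lemmas~\ref{lem:rules} and~\ref{lem:F} give
\begin{align}\label{eq:taur}
(\tau_kr_k)_k\approx_{\lambda,2\eta}(\tau'_kr'_k)_k .
\end{align}
Recall also that $\tau\approx_{6\epsilon}\tau'$. We treat the two terms of \eqref{eq:Q} separately.

\textbf{Step 1.} The second term is $(1-\rho/\tau_k)_+\,\tau_kr_k$. Replacing the factor $(1-\rho/\tau_k)_+$ by $(1-\rho/\tau'_k)_+$ changes this vector in $\ell_1$ by at most
\[
\sum_k\rho\,\Big|\frac1{\tau_k}-\frac1{\tau'_k}\Big|\,\tau_kr_k\le(e^{6\epsilon}-1)\rho R_q=O(\delta).
\]
By \eqref{eq:taur} and Lemma~\ref{lem:rules}, the second terms at $d$ and $d'$ are $(\lambda,O(\eta))$-close.

\textbf{Step 2.} By \eqref{eq:taur}, there is $\xi\ge0$ with $\|\xi\|_1\le2\eta$ and $r_j\le e^{2\lambda}r'_j+\xi_j/\tau_j$ for all $j$. Put $E_k=\sum_{j<k}\xi_j/\tau_j$. Summing over $j<k$, we get
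\[
1-R'_{k-1}\le1-R_{k-1}+(e^{2\lambda}-1)\theta+E_k\le e^{2\lambda/9}(1-R_{k-1})+E_k .
\]
The last step uses $1-R_{k-1}\ge1/2$ and $2\theta(e^{2\lambda}-1)\le4\theta e^{2\epsilon_0}\lambda\le2\lambda/9$. By Lemma~\ref{lem:P} and $7\epsilon\le7\lambda/9$, we have $P'\le e^{7\lambda/9}P+\omega$ for some $\omega\ge0$ with $\|\omega\|_1=O(\eta)$. Hence
\[
P'_k(1-R'_{k-1})\le e^\lambda P_k(1-R_{k-1})+e^\lambda P_kE_k+\omega_k .
\]
The errors sum to $O(\eta)$, because $\sum_kP_kE_k=\sum_j\xi_j\bar P_j/\tau_j\le2\eta$. The same argument applies with $d$ and $d'$ exchanged.
\end{proof}

\begin{lemma}\label{lem:join}
If $t\le\ell$, then $|Q_k-P_k|\le P_k/2$ for all $k$. If $t_1\le t\le t_2$, then $\|Q-F\|_1\le4\eta/\epsilon$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} Let $t\le\ell$, so that $\phi=0$ and $K\le e^{1+\epsilon_0}$. By \eqref{eq:Q}, $-\theta P_k\le Q_k-P_k\le\bar P_kr_k$. If $\bar P_k>0$, then $P_k=x_k\ge M_k/K^4$ by \eqref{eq:x}, and so
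\[
\bar P_kr_k\le w_k=2\theta K^2M_k\le2\theta K^6P_k\le P_k/2 .
\]

\textbf{Step 2.} Let $t_1\le t\le t_2$. We claim that
\begin{align}\label{eq:excess}
\|(2\theta V-w)_+\|_1\le K_*^2\rho .
\end{align}
Each of the last $\ell$ terms of the sum defining $\phi$ is at least $e^{C\epsilon(t_1-2\ell)}\ge\Lambda^{C/2}$. Hence $\phi\ge K_*^2\Lambda^{C/2}\delta/\epsilon$. In Case 1, this gives $\phi\ge\Lambda^{(C+2)/2}\delta/\epsilon=1$, so $w\ge2\theta V$. In Case 2, it gives $\phi\ge K_*\Lambda^{(C+1)/2}\delta/\epsilon\ge qK\rho$, so $w_k\ge2\theta K^2M_k+K\rho$. For a nearest boundary dataset $b$ we have $V_k\le Km^b_k+K\rho$. Therefore $(2\theta V-w)_+\le K(m^b-KM)_+$. By \eqref{eq:group}, $\|(m^b-KM)_+\|_1\le K\rho$, which proves \eqref{eq:excess}.

\textbf{Step 3.} Let $Q^\circ_k=P_ku_{k-1}+\bar P_ky_k$ be the distribution obtained from \eqref{eq:Q} with $y$ in place of $r$. Both $Q^\circ$ and $F$ lie below the vector \eqref{eq:incr}, whose sum is at most $1+\rho$. Thus $\|Q^\circ-F\|_1\le2\rho$. Moreover,
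\begin{align*}
\|Q-Q^\circ\|_1&\le\sum_kP_k\sum_{j<k}(y_j-r_j)+\sum_k\bar P_k(y_k-r_k)\\
&=2\sum_k\bar P_k(y_k-r_k)\le2\sum_k(\tau_ky_k-w_k)_+ .
\end{align*}
Since $\tau_k\le2$ and $y_k\le\theta V_k$, the last expression is at most $2K_*^2\rho$ by \eqref{eq:excess}. Altogether $\|Q-F\|_1\le4K_*^2\rho\le4\eta/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define
\begin{align}
\cM^*(d)=\begin{cases}
P+\frac t\ell\,(Q-P)&\text{if }0\le t\le\ell,\\[2pt]
Q&\text{if }\ell\le t\le t_1,\\[2pt]
Q+\frac{t-t_1}\ell\,(F-Q)&\text{if }t_1\le t\le t_2,\\[2pt]
F&\text{if }t\ge t_2.
\end{cases}
\end{align}
The formulas agree where the ranges meet. At $t=0$ we have $\cM^*(d)=M$, so the boundary condition holds. Each $\cM^*(d)$ is a mixture of good distributions, so $\cM^*$ is dominant.

Every edge has both ends in one of the four ranges, and the mixture weight changes across it by at most $1/\ell\le\epsilon$. In the first range, $P\approx_{9\epsilon,O(\eta)}P'$ and $Q\approx_{9\epsilon,O(\eta)}Q'$ by Lemma~\ref{lem:P}, Lemma~\ref{lem:Q} and \eqref{eq:w}. So mixtures with equal weights at the two ends are $(9\epsilon,O(\eta))$-close. By Lemma~\ref{lem:join}, the $k$-th coordinate of every mixture of $P$ and $Q$ is at least $P_k/2$, and the change of weight alters it by at most $\epsilon P_k/2$, hence by a factor of at most $e^\epsilon$. The edge is therefore $(10\epsilon,O(\eta))$-close, and $10\le C$.

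In the second range, Lemma~\ref{lem:Q} applies with $\lambda=C\epsilon$. In the fourth range, Lemma~\ref{lem:F} applies. In the third range, these two lemmas show that mixtures with equal weights are $(C\epsilon,O(\eta))$-close, and by Lemma~\ref{lem:join} the change of weight moves the mixture by at most $4\eta$ in $\ell_1$. Thus $\cM^*$ is $(C\epsilon,O(\eta))$-DP, where $\eta=O(\Lambda\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the example of Theorem~\ref{thm:lower}, part (1) shows that a dominant mechanism avoids $\bot$ with probability at least $p$ at every $z\in\cZ$. If it is a $(C\epsilon,\hat\delta)$-extension, part (2) forces $\hat\delta=\Omega(\Lambda\delta)$. The upper bound for $C\ge10$ is Theorem~\ref{thm:upper}.
\end{proof}

\section{Discussions}\label{sec:discussion}
\subsection{Contributions}
For $10\le C\le\epsilon_0/\epsilon$, we determined up to constant factors what it costs to remove the homogeneity assumption from the theorem of \cite{Gu}. The polynomial loss is specific to approximate DP. Indeed, suppose that a boundary condition has an $(\epsilon,0)$-extension, and apply Theorem~\ref{thm:upper} with $C=10$ and $\delta\to0$. Since $\Lambda\le q$, any limit point of the resulting mechanisms is a $(10\epsilon,0)$-extension that dominates all $(\epsilon,0)$-extensions.

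\subsection{Nearly homogeneous boundaries}
The mechanism of \cite{Gu} is computed from the prefix sums of the boundary distributions, so one might expect approximate agreement of these sums to suffice. Our example shows that it does not. Choose the rainbow $c$ so that the four clauses of each edge of $H$ are consecutive. Every corner satisfies exactly three of the four. Hence the distributions $m^z$ are permutations of one another, and their prefix sums differ by at most $\mu\le\delta/\epsilon$.

\subsection{Datasets of binary records}
Theorem~\ref{thm:lower} also holds when the dataset graph is required to be a Hamming cube. The graph $G$ in its proof is a product of paths with pendant paths attached, so it is a median graph. By a theorem of Bandelt \cite{Bandelt}, every finite median graph is a retract of a hypercube. That is, $G$ is a subgraph of a hypercube, and there is an edge-preserving map $g$ from the hypercube to $G$ that fixes $G$.

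Give each dataset $d$ of the hypercube the rainbow $f(g(d))$. Then $g$ sends boundary datasets to boundary datasets, so we can prescribe $m^{g(b)}$ at each boundary dataset $b$. An extension $\cN$ on $G$ gives the extension $\cN\circ g$ on the hypercube, which is the pullback of \cite{DMS}. Conversely, an extension on the hypercube restricts to an extension on $G$. Both operations preserve the privacy parameters, so both parts of the theorem carry over.

\subsection{Comparison with private selection}
The mechanism $P$ is a version of the random stopping rule of Liu and Talwar \cite{LT}, and its additive error $O(a\delta)$ parallels the linear dependence on the number of runs in \cite{CLNSS}. Liu and Talwar also show that a factor of two in $\epsilon$ is unavoidable for their selection problem. Theorem~\ref{thm:lower} concerns the loss in $\delta$, and it applies to all mechanisms, including those that know the whole graph. In the upper bound, the new ingredient is the passage from $P$ to $F$, which keeps the additive error from growing with the distance to the boundary.

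\subsection{Further directions}
For $1\le C<10$ we proved only the lower bound. We did not optimize the threshold $10$ or the hidden constants, and we did not study how these constants must depend on $\epsilon_0$. Our mechanism also assumes access to one extension, to the distance to the boundary, and to the envelope $V$. It would be useful to identify queries for which these can be computed efficiently.

\end{document}
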